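# Strange attractors beside a stable equilibrium in the lagged interaction of mining and processing industries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lotka–Volterra model of two industries with lagged self-limitation is studied for a long lag $h$ and self-limitation of order $1/h$. The processing industry is assumed either to have much weaker self-limitation than the mining industry, or to decay at least 32 times faster than the latter grows. The intervals between production booms are shown to obey a smooth perturbation of a Ricker equation with memory. It follows that, as the self-limitation tends to zero, all but a vanishing proportion of the lags that stabilize the equilibrium also produce any prescribed number of disjoint attractors containing horseshoes. For every sufficiently long lag in an explicit sequence of intervals, and a positive-measure set of self-limitation coefficients, the stable equilibrium coexists with a strange attractor carrying an SRB measure. No numerical computation is used.

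## 1. Introduction

Let $P$ be the amount of raw material mined and $Q$ the output of the processing industry. Kirjanen, Malafeyev and Redinskikh [1] describe their interaction by

$$P'(t)=\big(a-eP(t-h)-bQ(t)\big)P(t),\qquad Q'(t)=\big(-c+dP(t)-fQ(t-h)\big)Q(t),\tag{1}$$

where $h$ is the delivery lag. We take $a,b,c,d,e>0$ and $f\ge0$. In ecology, (1) is the predator–prey model with delayed intraspecific competition, and the case $f=0$ goes back to May [2]. Rescaling $P$ and $Q$, we assume $b=d=1$. For $a>ce$ the positive equilibrium is

$$P^*=\frac{c+af}{1+ef},\qquad Q^*=\frac{a-ce}{1+ef}.\tag{2}$$

The question in [1] is which lags allow the industries to work together steadily, and it is approached through the characteristic quasi-polynomial. We show that lags accepted by this test can also sustain chaotic sequences of booms. We fix $K>0$ and assume

$$0\le \varkappa:=f/e\le K\min\{1,\;h^{c/a-32}\}.\tag{3}$$

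If $c\ge32a$, any fixed ratio $f/e$ is allowed. For other $a,c$, condition (3) allows May's model and small positive $f$. The main parameter is

$$r=h\,(ce+a^2f/c).\tag{4}$$

An *attractor* is a compact invariant asymptotically stable set; transitivity is not required. For (1) the phase space is $C([-h,0],(0,\infty)^2)$. A *horseshoe* is a hyperbolic set on which an iterate of the return map is conjugate to the full two-shift. An attractor is *strange* if its return map has an ergodic SRB measure, that is, one with a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds. Our return maps act on attracting finite-dimensional $C^3$ manifolds, so these terms have their usual meaning.

The main result is Theorem 3. Under (3), for $r$ outside a discrete set and $h$ large, it gives as many attractors with horseshoes as we wish. It also gives strange attractors at arbitrarily small $r$, where (2) is stable whenever $\cos(h\sqrt{ac})$ is positive and not too small.

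Global stability for short lags was studied in [3,4], and stability switches in [5,6]. Nakaoka, Saito and Takeuchi [4] found chaos and subcritical bifurcations numerically in the version of (1) with two lags. The reduction of pulsating solutions of delay equations to finite-dimensional maps was developed by Kashchenko and coauthors [7,8]; maps for intervals between pulses also appear in [9]. Chaos has been proved for specially constructed delay equations [10] and, with computer assistance, for the Mackey–Glass equation [11]. Those two results give symbolic dynamics, not SRB measures. SRB measures for planar Ricker-type maps with small Jacobian were obtained in [12]. We know of no earlier proof of a strange attractor in (1).

We use the shear mechanism of Wang and Young [13], their theorem on rank one attractors [14], and rescaling near a homoclinic tangency as in [15].

## 2. Chaos in a difference equation with long memory

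Solutions with $k\ge2$ booms per lag will lead to the map

$$R_r(\xi_1,\dots,\xi_k)=\big(\xi_1+r/k-\mathrm e^{\xi_1+\dots+\xi_k},\ \xi_1,\dots,\xi_{k-1}\big).\tag{5}$$

It is a diffeomorphism of $\mathbb R^k$ onto a half-space. In the affine coordinates $y=\sum\xi_i$, $z_i=r/k-\xi_i+\xi_{i+1}$ it becomes

$$(y,z_1,\dots,z_{k-1})\mapsto\Big(y+r-\mathrm e^y-\sum z_i,\ \mathrm e^y,\ z_1,\dots,z_{k-2}\Big).$$

Thus $N_i=\mathrm e^{y_i}$ satisfies the Ricker equation $N_{i+1}=N_i\exp(r-N_i-\dots-N_{i-k+1})$.

**Theorem 1.** There is a set $\mathcal D\subset(0,\infty)$, with no accumulation point in $(0,\infty)$, such that the following assertions hold.

*Assertion A.* If $r\notin\mathcal D$ and $k$ is large enough, then $R_r$ has an attractor containing a horseshoe.

*Assertion B.* For every $r_0>0$ there is $k\ge2$ with the following property. Suitable iterates of $R_r$ are arbitrarily close, in $C^3$ jointly in $(X,Y,\alpha)$, to

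$$(X,Y)\mapsto(\alpha-X^2,0),\qquad |X|\le2,\quad |Y|\le1,\quad 1\le\alpha\le2.$$

Here $(X,Y)\in\mathbb R\times\mathbb R^{k-1}$ are analytic coordinates depending on the parameter, and $\alpha\mapsto r\in(0,r_0)$ is an analytic reparametrization. Both depend on the iterate.

**Proof.** We first study one outbreak of $N_i$, and then the passage to the next.

*One outbreak.* Let $Y_i(\varphi,r)$, $i\in\mathbb Z$, solve

$$Y_i=\varphi+ir-\sum_{j<i}(i-j)\mathrm e^{Y_j}.$$

The solution is obtained by contraction for very negative $i$, and then by recursion. Write $N_i=\mathrm e^{Y_i}$. The increments $w_i=Y_{i+1}-Y_i=r-\sum_{j\le i}N_j$ decrease. They become negative, since otherwise $\sum N_j$ would diverge. Hence $|N_i|\le C\mathrm e^{-\mu|i|}$ for some $\mu>0$, and this bound persists for nearby complex $(\varphi,r)$. Therefore

$$S(\varphi,r)=\sum_{i\in\mathbb Z}N_i$$

is real analytic, has period $r$ in $\varphi$, and exceeds $r$.

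Take $r=4$. The sum $\sum_{j\le0}N_j$ is continuous in $\varphi$ and tends to $0$ as $\varphi\to-\infty$. At a point where it equals $1$, we have $w_j\ge3$ for $j\le0$, so $S\ge\sum_{j\le1}N_j\ge\mathrm e^3$. Replacing $\varphi$ by $\varphi+r$ shifts the index, so the sum also takes the value $5$. There $w_j\le-1$ for $j\ge0$, so $S\le5+5/(\mathrm e-1)<\mathrm e^3$. Thus $S(\cdot,4)$ is not constant. By analyticity,

$$\mathcal D=\{r:\ S(\cdot,r)\text{ is constant}\}$$

has no accumulation point in $(0,\infty)$.

We also need

$$S(\varphi,r)/r\to2\quad\text{as }r\to0,\ \text{uniformly in }\varphi.\tag{6}$$

Put $r'=S-r$. Summing the increases of $N_i$ gives $\max N_i\le(\mathrm e^r-1)\sum_{w_i\ge0}N_i\le r(\mathrm e^r-1)$. After $w_i$ first falls below $-r$, the remaining $N_j$ therefore sum to at most $r$. So $r'\le2r+r(\mathrm e^r-1)$. Next,

$$r^2-r'^2=\sum w_i(N_i+N_{i+1}),\qquad 0=\sum(N_{i+1}-N_i)=\sum(N_i+N_{i+1})\tanh\frac{w_i}2 .$$

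Since $|w-2\tanh(w/2)|\le|w|^3/12$, we get $|r-r'|\le\max(r,r')^3/6$. This proves (6).

*Passage to the next outbreak.* Fix $r_*>0$ and a compact interval $I$. Let $(\varphi,r)$ range over a small complex neighbourhood of $I\times\{r_*\}$. Choose $c_0\in(0,1/4)$ with $\operatorname{Re}(S/r)>1+4c_0$ there. For a small $\kappa>0$ put

$$m=\lfloor c_0k\rfloor,\qquad\rho=\mathrm e^{-2\kappa k},\qquad y=\varphi-mr,\qquad z=\rho\zeta,$$

and give $\zeta$ the $\ell^1$ norm. We claim that, for large $k$,

$$R_r^n(\varphi,\zeta)=\big(\varphi+nr-kS(\varphi,r),\,0\big)+O(\mathrm e^{-\kappa k})\tag{7}$$

whenever $\|\zeta\|\le2$ and $|nr-kS(\varphi,r)|\le\sqrt k$. The constant does not depend on $k$. Note that $n\ge k+3m$.

Number the orbit from $-m$ to $n-m$. Summing the recurrence gives

$$y_i=\varphi+ir-\sum_{-m\le j<i}\min(i-j,k)\,\mathrm e^{y_j}+O(k\rho).\tag{8}$$

For $i\le m$, subtract the equation for $Y_i$. Use $i-j\le(1+|i|)(1+|j|)$ and apply Gronwall's inequality to $|y_i-Y_i|/(1+|i|)$. Since $\sum(1+|j|)^2|\mathrm e^{Y_j}|$ is bounded, we get $y_i-Y_i=O(k^2\rho)$. Hence $\sum_{|j|\le m}\mathrm e^{y_j}=S+O(k^2\rho)$.

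For $i>m$, as long as $\sum_{m<j<i}|\mathrm e^{y_j}|\le\rho$, formula (8) gives

$$y_i=ir-\min(i,k)S+O(1).$$

The real part of the main term is convex in $i$. At $i=m$ and $i=n-m$ it is at most $-c_1k$, with $c_1>0$ independent of $\kappa$. For small $\kappa$, induction therefore gives $\sum_{m<j<n-m}|\mathrm e^{y_j}|\le\rho^2$. This bounds the final $\zeta$ by $\rho$. Formula (8) at $i=n-m$ gives the first component of (7) with error $O(k^3\rho)$.

All these maps are holomorphic, so differentiating the error in (7) costs only powers of $k$.

**Proof of Assertion A.** Choose $\varphi_1$ with $S_\varphi(\varphi_1,r)\ne0$, and put $\varphi_2=\varphi_1+r$. Let $I$ contain both points in its interior, and let $n$ be the integer nearest to $kS(\varphi_1,r)/r$. For large $C$, the map $\varphi\mapsto\varphi+nr-kS$ stretches each interval $|\varphi-\varphi_i|\le C/k$ across $I$, with slope of order $k$. By (7), the other blocks of $DR_r^n$ are exponentially small. The two boxes over these intervals, with $\|\zeta\|\le1$, thus satisfy the standard crossing and cone conditions. They contain a horseshoe, which lies in $\Omega=\{z_i>0\text{ for all }i\}$.

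In $\Omega$ we have $N_i\le\mathrm e^{r-1}$ after one step. Hence eventually $N_{i+1}\ge\mathrm e^{-L}N_i$, where $L=k\mathrm e^{r-1}$. After $k$ further steps, $N_i\le\nu_0:=r\mathrm e^{-kL}/(2k)$ implies $N_{i+1}\ge\mathrm e^{r/2}N_i$. So eventually $\nu_0\mathrm e^{-L}\le N_i\le\mathrm e^{r-1}$, uniformly on compact sets of initial points. Thus $R_r|_\Omega$ has a global attractor, and it contains the horseshoe.

**Proof of Assertion B.** *Choice of $r_*$.* By (6) and the discreteness of $\mathcal D$, one of the locally Lipschitz functions $\max_\varphi S/r$ and $\min_\varphi S/r$ is not constant on $(0,r_0)$. Its derivative is nonzero on a set of positive measure. By Weierstrass preparation, outside a countable set of $r$ the zeros of $S_\varphi$ lie locally on disjoint analytic curves and have constant multiplicities.

We can therefore choose $r_*\in(0,r_0)\setminus\mathcal D$ and an extremum near which

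$$S(\varphi,r)=S_c(r)+(\varphi-\varphi_c(r))^{2l}E(\varphi,r),\qquad E\ne0,\qquad \Delta:=\frac{S_c(r_*)}{r_*}-S_c'(r_*)\ne0.$$

The last inequality holds because $S_c/r$ touches the chosen extremal function from one side at $r_*$.

*A homoclinic tangency.* Take $\varphi_1$ with $S_\varphi(\varphi_1,r_*)\ne0$, and let $I$ contain $\varphi_1$ and $\varphi_c(r_*)$ in its interior. Let $n_1,n_2$ be the integers nearest to $kS(\varphi_1,r_*)/r_*$ and $kS_c(r_*)/r_*$. Put

$$r=r_*+\nu/k,\qquad G=R_r^{n_1},\qquad\Gamma=R_r^{n_2},$$

with $\nu$ in a large fixed complex disc.

The map $\varphi\mapsto\varphi+n_1r-kS$ has a fixed point $\varphi_*(\nu)=\varphi_1+O(1/k)$. Apply the stable and unstable graph transforms to $G$ on the complex box $|\varphi-\varphi_1|\le C/k$, $\|\zeta\|\le1$. By (7), $G$ has a saddle with the following properties:

- One multiplier $\sigma$ has modulus of order $k$, and the others are exponentially small.
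- The local stable manifold is a graph $\varphi=\varphi_*(\nu)+O(\mathrm e^{-\kappa k})$ over $\|\zeta\|\le1$.
- The unstable manifold contains a graph $\zeta=O(\mathrm e^{-\kappa k})$ over a complex neighbourhood of $I$.

The graphs are holomorphic, also in $\nu$.

Apply $\Gamma$ to the point of the unstable graph above $\varphi=\varphi_c(r)+\tau t$, where $\tau=k^{-1/(2l-1)}$. By (7), the $\varphi$-displacement of the image from the stable graph is

$$\big[C_k+\Delta\nu+o(1)\big]+\tau\big[t-E_0t^{2l}+o(1)\big]\qquad(k\to\infty).$$

Here $C_k$ is real and bounded, $E_0\ne0$, and the first bracket is independent of $t$. The errors are uniform for bounded complex $(t,\nu)$. The polynomial $t-E_0t^{2l}$ has a nondegenerate real critical point. So the displacement has one too, and its critical value has a simple real zero in $\nu$. This is a quadratic tangency which unfolds with nonzero speed.

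*Rescaling.* Now fix a large $k$. Choose analytic coordinates $(x,v)$ near the saddle which straighten its invariant manifolds and linearize $G$ on the unstable one. In a complex neighbourhood,

$$G(x,v)=\big(\sigma x(1+O(|v|)),\bar v\big),\qquad|\bar v|\le\lambda|v|,\qquad\lambda|\sigma|^4<1.$$

Hence $G^n(\sigma^{-n}x,v)=(\Phi_n(x,v),O(\lambda^n))$, where $\Phi_n=x(1+O(|v|))$ is holomorphic, also in the parameter, on a polydisc independent of $n$. Along a subsequence $\Phi_n\to\Phi$, and $\Phi_x\ne0$ on a smaller polydisc.

Compose $\Gamma=(\Gamma_1,\Gamma_2)$ on both sides with powers of $G$, so that the tangency takes $(x_0,0)$ to $(0,v_0)$ with $x_0,v_0$ small. Using the critical value $\mu$ as parameter, we have

$$\Gamma_1(x,0)=\mu+c_2(\mu)(x-x_0(\mu))^2+O(|x-x_0(\mu)|^3),\qquad c_2\ne0.$$

By the intermediate value theorem, there is a real $\mu_n=O(|\sigma|^{-n})$ at which $G^n\Gamma(x_0(\mu),0)$ has first coordinate $x_0(\mu)$. Put

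$$\epsilon_n=\sigma(\mu_n)^{-n},\qquad\mu=\mu_n+\epsilon_n^2\alpha,\qquad x=x_0(\mu)+\epsilon_nX,\qquad v=\epsilon_n^3Y.$$

For bounded complex $(X,Y,\alpha)$, the quantities $\sigma^n\Gamma_1$ and $\Gamma_2$ differ from their values at $(0,0,0)$ by $\epsilon_n(\alpha+c_2X^2)+o(\epsilon_n)$ and $\epsilon_nX\partial_x\Gamma_2+o(\epsilon_n)$, respectively. So $G^n\Gamma$ becomes

$$\bar X=\Phi_x\cdot(\alpha+c_2X^2)+(\Phi_v\partial_x\Gamma_2)X+o(1),\qquad\bar Y=O(\lambda^n|\epsilon_n|^{-3})=o(1),$$

with constant coefficients. Cauchy's estimates give convergence in $C^3$. Affine changes of $X$ and $\alpha$ finish the proof. ∎

Two orbits starting in the rescaled box stay $O(\epsilon_n)$ apart during these $n$ steps. Hence the ratio of the Jacobians of $G^n\Gamma$ at any two points of the box tends to $1$.

## 3. Reduction of the system to the difference equation

Suppose there are $k$ booms per lag. The delayed effect of an earlier boom deepens the following slump and lengthens the cycle. It also damps the current boom, the more strongly the sooner it arrives. These two effects produce the terms $r/k$ and $-\mathrm e^{\sum\xi_i}$ in (5).

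**Theorem 2.** Fix $a,c,K>0$, $k\ge2$, a compact interval $J\subset(0,\infty)$ and a closed ball $B_0\subset\mathbb R^k$. For all large $h$ and every $\varkappa$ satisfying (3), there are embeddings $R_{r,h}:B_0\to\mathbb R^k$, $r\in J$, with

$$\|R_{r,h}-R_r\|_{C^3(J\times B_0)}\le C/\log h$$

and the following property. Let $\Lambda\subset\operatorname{int}B_0$ be an attractor of $R_{r,h}$. Then a neighbourhood of $\Lambda$ embeds in a Poincaré section of (1) as a locally invariant, exponentially attracting $C^3$ manifold with return map $R_{r,h}$. The solutions through $\Lambda$ form an attractor of (1). On it, the maximum of $P$ in each cycle is $(1+o(1))ach/k$.

**Proof.** *Step 1. The return map.* Put

$$\ell=\frac h{2k},\quad A=2ac\ell,\quad\hat e=eA,\quad\hat f=fA,\quad\delta=\frac1{\log h},\quad\epsilon=\frac{\log h}h.$$

Then $\hat e$ lies between positive constants, and $\hat e/a+a\hat f/c^2=r/k$. Fix a ball $B$ whose interior contains $B_0$ and all $R_r(B_0)$, $r\in J$.

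A cycle starts when $P$ rises through the level $A\mathrm e^{-a\ell}$. A *state* consists of $\xi\in B$, two numbers $\xi_{k+1},\eta$, and nonnegative $C^1$ functions $p_i,q_i$ supported in $[-\ell,\ell]$, $1\le i\le k+1$. These functions are the profiles of the preceding cycles, the most recent first. The lengths $T_i$ of those cycles and the offset $\theta$ are defined by

$$T_i=\frac{h-a^{-1}\log(\ell\hat e)}k+\frac{\xi_i}a,\qquad\theta=h-T_1-\dots-T_k.$$

Thus $\theta=a^{-1}\log h+O(1)$ and $\hat e\,\mathrm e^{-a\theta}=W/\ell$, where $W=\mathrm e^{\xi_1+\dots+\xi_k}$.

In the local time $s$ of the current cycle, the delayed terms are

$$u=\hat e\,[p_k(s-\theta)+p_{k+1}(s-\theta+T_{k+1})],\qquad v=\hat f\,[q_k(s-\theta)+q_{k+1}(s-\theta+T_{k+1})].$$

With $x=\log P$ and $y=\log Q$, solve

$$\begin{aligned}x'&=a-Q-u,& x(-\ell)&=\log A-a\ell,\\ y'&=P-c-v,& y(-\ell)&=\log A-c(T_1-\ell)-\hat f/c+\eta.\end{aligned}\tag{9}$$

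Let $s_+\in[\ell/2,3\ell/2]$ be the time at which $x$ regains its initial value; its existence is proved below. Fix a smooth nondecreasing $\chi$ equal to $0$ for $s\le0$ and to $1$ for $s\ge1$. The next state has

$$\bar T_1=s_++\ell,\qquad\bar\eta=y(s_+)-\log A+cs_++\hat f/c,$$

$$(\bar p_1,\bar q_1)=A^{-1}(P,Q)\,[\chi(s+\ell)-\chi(s-s_+)].$$

The older lengths and profiles move up by one index.

Fix smooth nonnegative reference profiles $p^0,q^0$, independent of $h$ on $[-1,\infty)$. We require $p^0=\mathrm e^{as}\chi(s+\ell)$ for $s\le-1$, $p^0=0$ for $s\ge1$, and $\int_{-1}^1p^0=(1-\mathrm e^{-a})/a$. The function $q^0$ is supported in $[-1,1]$ and has integral $1/c$. Write the state as $(\xi,z)$, where

$$z=\Big(\delta\xi_{k+1},\ \eta/\delta,\ \big(\delta^{\,i-k-2}(p_i-p^0,\,q_i-q^0)\big)_{i=1}^{k+1}\Big).$$

The function components are measured with the weights

$$\omega_p=\begin{cases}\mathrm e^{as},&s<-1,\\h^5,&|s|\le1,\\h^{-3},&s>1,\end{cases}\qquad\omega_q=\begin{cases}h^5,&-1\le s\le\ell/4,\\h^{-3},&\text{otherwise}.\end{cases}$$

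For a family of states depending on finitely many parameters, let $\|z\|_j$ be the supremum of the absolute values of:

- the parameter derivatives of order $\le j$ of the scalar components and of the integrals of the function components;
- the joint derivatives of order $\le j$, in $s$ and the parameters, of the function components, divided by their weights.

A single state is regarded as a constant family. The set $Z=\{\|z\|_1\le1,\ p_i,q_i\ge0\}$ is convex and contains $0$. Denote the return map by $F(\xi,z)=(\bar\xi,\bar z)$.

Let $j\in\{1,4\}$. Consider a $C^j$ family in $J\times B\times Z$ with $\|z\|_j\le1$, in which the derivatives of $(r,\xi)$ of orders $1,\dots,j$ are bounded by $1$. Steps 2–5 prove

$$\|\bar\xi-R_r(\xi)\|_{C^j}+\|\bar z\|_j\le C\delta.\tag{10}$$

In those steps, $O(\cdot)$ includes parameter derivatives up to order $j$. *Negligible* means exponentially small in $h$, together with joint derivatives.

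We record what the norm says about the inputs. Jointly in $s$ and the parameters,

$$u=\frac W\ell\mathrm e^{as}(1+O(\delta))+O(h^{-5/2}),\qquad v=O(h^{-5/2})\qquad(-\ell\le s<\theta-1).\tag{11}$$

For all $s\ge-\ell$, we have $u=O(h^5)$ and $v=O(\varkappa h^5)$. For $s\ge\ell/2$, both are $O(h^{-5/2})$. The primitives $U=\int_{-\ell}^su$ and $V=\int_{-\ell}^sv$ are nondecreasing, and

$$U=\hat e/a+O(\delta^2),\qquad V=\hat f/c+O(\delta^2)\qquad(s\ge\ell/2).\tag{12}$$

*Step 2. Growth of $P$, for $-\ell\le s\le-1$.* Since $P\le A\mathrm e^{as}$,

$$y\le-2c\ell(1-\mathrm e^{as})-cs+C\log h.$$

The right side is convex and is at most a negative multiple of $h$ at both ends. So $Q$ is exponentially small.

A parameter derivative $(X,Y)$ of $(x,y)$ satisfies $X=-\int QY+\cdots$ and $Y=\int PX+\cdots$. The omitted terms involve the data and lower derivatives. Here $\int P\le Ch$, while $\int Q$ is exponentially small. Induction on the order shows that $X,Y$ are polynomially bounded in $h$. Hence $Q$ is negligible, and

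$$P=A\mathrm e^{as}(1+O(1/h)),\qquad y(-1)=-2c\ell(1-\mathrm e^{-a})+O(\log h).\tag{13}$$

The first estimate also holds jointly in $s$.

*Step 3. Conversion of $P$ into $Q$, for $|s|\le1$.* Use $w=(y-x)/A$ as the independent variable. Put $\sigma=(P+Q)/A$ and $m(w)=(1+\mathrm e^{Aw})^{-1}$, so that $P=A\sigma m$. Then

$$\frac{ds}{dw}=\frac1{\sigma-(a+c-u+v)/A},\qquad\frac{d\sigma}{dw}=\sigma\big[(a-u)m-(c+v)(1-m)\big]\frac{ds}{dw}.$$

By (11), the right sides equal $1/\sigma$ and $am-c(1-m)$ up to $O(1/h)$. This includes derivatives in $\sigma$, $s$ and the parameters, uniformly in $w$, while $\sigma$ stays between positive constants.

Initially $w=-(1-\mathrm e^{-a})/a+O(\epsilon)$ and $\sigma=\mathrm e^{-a}+O(\epsilon)$. Since $\int|m-\mathbf 1_{w<0}|\,dw\le C/h$, integration gives

$$\sigma=\sigma_0(w)+O(\epsilon),\qquad s=\int_0^w\frac{dw'}{\sigma_0(w')}+O(\epsilon),\qquad\sigma_0=\min(1+aw,\,1-cw).$$

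In particular, $\sigma$ does stay between positive constants, and $\max P=(1+o(1))A$. The endpoints $s=\pm1$ correspond to $w$ bounded away from $0$, where the derivatives of $m$ are negligible. The implicit function theorem gives

$$y(1)=\log A-c+O(\epsilon),\qquad x(1)=-2a\ell(1-\mathrm e^{-c})+O(\log h).$$

Evaluating integrals in the variable $w$, and adding the contribution of Step 2, we obtain

$$\int_{-\ell}^1\frac PA=\frac1a+O(\epsilon),\qquad\int_{-\ell}^1\frac QA=\frac{1-\mathrm e^{-c}}c+O(\epsilon),\tag{14}$$

$$\int_{-\ell}^1Pu=\frac{AW}{\ell}\int_{-\infty}^0\mathrm e^{2as}ds+O(\delta)=cW+O(\delta),\qquad\int_{-\ell}^1Qv=O(1/h).\tag{15}$$

We also need a rough bound at fixed $s$. Multiply $w$, $s$ and the parameters by $h$. In these variables the change $w\leftrightarrow s$, and the functions $\sigma,m$, have bounded derivatives of orders $1,\dots,j$. Therefore the joint derivatives of $P/A$ and $Q/A$ in the original variables, up to order $j$, are at most $Ch^4$.

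*Step 4. Decay of $Q$, for $1\le s\le3\ell/2$.* We have

$$Q=Q(1)\exp\Big(-c(s-1)-V(s)+V(1)+\int_1^sP\Big).$$

Using (11) on $[1,\theta-1]$ to bound $\int Q$ from below gives $x\le as-2a\ell(1-\mathrm e^{-cs})+o(h)$. By convexity, $P$ is exponentially small. The argument of Step 2, with $P$ and $Q$ exchanged, shows that $P$ is negligible.

Since $V\ge0$ and $V=O(\varkappa h^6)$, we have $\mathrm e^{-V}-1=O(\varkappa h^{24})$. Consequently, jointly in $s$,

$$Q=A\mathrm e^{-cs}\cdot\begin{cases}1+O(\epsilon),&s<\theta-1,\\1+O(\epsilon)+O(\varkappa h^{24}),&s\ge\theta-1.\end{cases}\tag{16}$$

Condition (3) gives $\varkappa\,\mathrm e^{-c\theta}\le Ch^{-32}$. Thus, for $s\ge\ell/2$,

$$\int_1^s\frac QA=\frac{\mathrm e^{-c}}c+O(\epsilon),\qquad\int_1^sQv=O(1/h).\tag{17}$$

On the same range, (12) yields

$$x=as-2a\ell+O(\log h),\qquad y=\log A-cs-\hat f/c+O(\delta^2),$$

while $x'-a$ and $y'+c$ are jointly $O(h^{-5/2})$. Hence $s_+$ exists and is unique, $s_+=\ell+O(\log h)$, and $\bar\eta=O(\delta^2)$.

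*Step 5. The energy balance.* The function $H=P-cx+Q-ay$ satisfies

$$H'=(c-P)u+(a-Q)v.$$

Up to negligible terms, $H(s_+)-H(-\ell)=ac(\bar T_1-T_1)-a(\bar\eta-\eta)$. By (12), (15) and (17),

$$c(\bar\xi_1-\xi_1)=c\hat e/a+a\hat f/c-cW+O(\delta).$$

That is, $\bar\xi_1=\xi_1+r/k-W+O(\delta)$. In particular $s_+=\ell-(ak)^{-1}\log h+O(1)$, so the new profiles are supported in $[-\ell,\ell]$.

By (13), (14), (16), (17) and the rough bound in Step 3, the pair $(\bar p_1-p^0,\bar q_1-q^0)$ has weighted norm $O(\epsilon)=o(\delta^{k+2})$. The older profile components of $z$ are multiplied by $\delta$. The new scalar components are $\delta\xi_k$ and $\bar\eta/\delta$. This proves (10).

*Step 6. The invariant manifold.* Apply (10) with $j=1$ to a segment joining two states. It shows that $F-(R_r,0)$ has Lipschitz constant at most $C\delta$ in the norm $|\xi|+\|z\|_0$.

Write $F=(F_1,F_2)$. Fix a smooth cutoff $0\le\beta\le1$, equal to $1$ on $B_0$ and supported in $\operatorname{int}B$. For $\gamma:J\times B\to Z$ with $\|\gamma\|_4\le1$, put $R^\gamma(\xi)=F_1(\xi,\gamma(\xi))$. By (10), this is an embedding whose inverse is bounded in $C^4$, jointly in $r$. Define

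$$\hat\gamma(R^\gamma\xi)=\beta(\xi)F_2(\xi,\gamma(\xi)),\qquad\hat\gamma=0\ \text{ off }R^\gamma(B).$$

Then $\hat\gamma$ takes values in $Z$, and $\|\hat\gamma\|_4\le C\delta$. The Lipschitz estimate gives $\|\hat\gamma-\hat\gamma'\|_0\le C\delta\|\gamma-\gamma'\|_0$.

The iterates of $\gamma=0$ therefore converge to a fixed graph $\gamma$. Their $C^4$ bounds imply convergence in $C^3$. Put $R_{r,h}=R^\gamma$. The stated $C^3$ estimate follows from (10). For $\xi\in B_0$ and $z\in Z$,

$$|\bar\xi-R_{r,h}\xi|+\|\bar z-\gamma(\bar\xi)\|_0\le C\delta\,\|z-\gamma(\xi)\|_0.$$

So the graph is locally invariant and exponentially attracting, and the graph over $\Lambda$ is an attractor of $F$.

*Step 7. Return to system (1).* Along an orbit of $F$, consecutive problems (9) have the same data and inputs on their overlap $[s_+,s_++1]$. Their solutions therefore fit together. The cutoffs form a partition of unity, so once the initial profiles have been replaced, $u=eP(t-h)$ and $v=fQ(t-h)$ exactly. We obtain a solution of (1).

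Its history at the start of a cycle is

$$A\sum_{i=1}^{k+1}(p_i,q_i)(t-\ell+T_1+\dots+T_i),\qquad-h\le t\le0.$$

On the graph this is a $C^3$ function of $\xi$. Points sufficiently near $\Lambda$ have any fixed number of preimages in $B_0$, so they give true histories. The vector $\xi$ is recovered from the history, in a Lipschitz way, from the last $k$ transversal upward crossings of the level $A\mathrm e^{-a\ell}$. This gives the required embedding.

Finally, take a solution starting sufficiently near one of those through $\Lambda$. It is $C^1$-close to that solution on $[0,4h]$. Its crossing times and profiles define a state close in $\|\cdot\|_1$ to one with $\|z\|_1\le C\delta$. This state lies in $B_0\times Z$, and its further evolution is given by $F$. Asymptotic stability in the full phase space follows. ∎

## 4. Chaotic co-functioning of the two industries

We first locate stabilizing lags.

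**Lemma.** Let $f\le Ke$. There are constants $C,r_1$ such that, for small $e$:

(i) the equilibrium (2) is exponentially stable if $h\ge1$ and $\cos(h\sqrt{ac})>Cr$;

(ii) it is unstable if $r\ge r_1$.

**Proof.** Put $\alpha_1=eP^*h$, $\alpha_2=fQ^*h$, $s=(\alpha_1+\alpha_2)/2$ and $\omega=h\sqrt{P^*Q^*}$. Then $s\asymp r$, $s/\omega=O(e)$ and $\omega=h\sqrt{ac}+O(r)$. The characteristic equation is

$$z^2+\omega^2+2sz\,\mathrm e^{-z}+\alpha_1\alpha_2\,\mathrm e^{-2z}=0.$$

A root $z=i\omega+\nu$ in the closed first quadrant satisfies $|z+i\omega|\ge\max(|z|,\omega)$, and hence $|\nu|\le3s$. On the set $\operatorname{Re}\nu\ge0$, $|\nu|\le3s$, division by $z+i\omega$ turns the equation into

$$\nu=-s\,\mathrm e^{-i\omega-\nu}(1+\psi(\nu)),$$

where $\psi=O(e)$ is holomorphic. In case (i), this gives $\operatorname{Re}\nu=-s(\cos(h\sqrt{ac})+O(r))<0$, a contradiction.

For (ii), let $\lambda\mathrm e^\lambda=s$. Write $\nu=\lambda+i\vartheta+w$, where $|\vartheta|\le\pi$ and $\vartheta\equiv\pi-\omega\pmod{2\pi}$. On $|w|\le1$ the equation becomes $\mathrm e^w-1=O(1/\lambda)+O(e)$. For large $s$, Rouché's theorem gives a root with $\operatorname{Re}\nu\ge\lambda-1>0$. ∎

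Part (i) allows arbitrarily large $\omega$. So the condition $bdh^2P^*Q^*<4\pi^2$, presented as necessary in [1], is not necessary. For $f=0$ these further stability intervals are known [5,6].

**Theorem 3.** Fix $a,c,K>0$, and let $b=d=1$.

*Assertion A.* Let $J\subset(0,\infty)\setminus\mathcal D$ be compact and let $M\ge1$. If $h$ is large enough, (3) holds and $r\in J$, then (1) has at least $M$ pairwise disjoint attractors, each containing a horseshoe.

*Assertion B.* Let $0<g<1$. For every sufficiently large $h$ with $\cos(h\sqrt{ac})\ge g$, and every ratio $f/e$ allowed by (3), there is a set of $e$ of positive Lebesgue measure for which (1) has both an exponentially stable equilibrium (2) and a strange attractor. The product $eh$ may be required to be smaller than any number fixed in advance.

*Assertion C.* Let $e\to0$, with either $0\le f\le e^{33}$, or $c\ge32a$ and $0\le f\le Ke$. Let $L$ be the set of all lags for which (2) is exponentially stable. For each $M$, the proportion of $L$, in Lebesgue measure, on which (1) also has $M$ disjoint attractors containing horseshoes tends to $1$.

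**Proof of Assertion A.** For $r_*\in J$, choose $M$ different large values of $k$ in Theorem 1A. Trapping regions and horseshoes persist under $C^1$-small perturbations. So Theorem 2 gives $M$ attractors of (1) for $r$ near $r_*$ and $h$ large. They are disjoint because their booms have different heights $(1+o(1))ach/k$. Finitely many such neighbourhoods cover $J$.

**Proof of Assertion B.** We use the theorem of Wang and Young [14, §1]. Let $\mathcal X$ be the product of a compact interval $I$ and a closed unit ball, and let $\mathcal F_\alpha:\mathcal X\to I$ be jointly $C^3$. Suppose that at some $\alpha_*$:

- $\mathcal F_{\alpha_*}(\cdot,0)$ is a Misiurewicz map of $I$ into its interior;
- each critical value moves with $\alpha$ at a different speed from the continuation of the point having its itinerary;
- at each critical point, some derivative of $\mathcal F_{\alpha_*}$ along the ball is nonzero.

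Then every family of embeddings $\mathcal X\to\mathcal X$ sufficiently $C^3$-close to $(\mathcal F_\alpha,0)$ has an SRB measure for a set of $\alpha$ of positive measure.

Add an auxiliary coordinate $Y_0$, and take

$$I=[-1.7,\,1.7],\qquad\mathcal F_\alpha(X,Y,Y_0)=\alpha-X^2+Y_0/10.$$

Let $p(\alpha)=(\sqrt{1+4\alpha}-1)/2$, and let $\alpha_*\in(1.5,1.6)$ solve $\alpha-\alpha^2+p(\alpha)=0$. The critical orbit of $\alpha_*-X^2$ lands on the repelling fixed point $p(\alpha_*)$. The Schwarzian derivative is negative, so this is a Misiurewicz map. The second condition reduces to $1-2\alpha_*+(1+4\alpha_*)^{-1/2}\ne0$, which holds. The third holds because of $Y_0$.

Take any $r_0<g/C$, with $C$ from the Lemma, and fix a sufficiently accurate iterate from Theorem 1B. Apply Theorem 2 with $B_0$ containing, in its interior, all intermediate images of the rescaled box. For large $h$, the same iterate $\mathcal T=(\mathcal T_1,\mathcal T_2)$ of $R_{r,h}$ is as close as required to $(\alpha-X^2,0)$. For small $\epsilon_0>0$, the embedding

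$$(X,Y,Y_0)\mapsto\big(\mathcal T_1(X,Y)+Y_0/10,\ \mathcal T_2(X,Y),\ \epsilon_0Y_0\big)$$

then satisfies the quoted theorem. Its Jacobian also has bounded distortion, by the remark after Theorem 1.

Its maximal invariant set, including the unstable manifolds, lies in $Y_0=0$. Hence its SRB measure is an SRB measure of $\mathcal T$. Take an ergodic component and average it over the intermediate iterates of $R_{r,h}$. Theorem 2 gives a strange attractor of (1). The correspondences $\alpha\mapsto r\mapsto e$ preserve positive measure, and the Lemma gives stability of (2).

**Proof of Assertion C.** Measure lags by $r$, which is proportional to $h$. By the Lemma, $L\subset[0,r_1]$ in this variable. Also $L$ contains all lags $h\ge1$ with $r<1/(2C)$ and $\cos(h\sqrt{ac})\ge1/2$. So its measure in $r$ stays bounded below as $e\to0$.

Choose a compact $J\subset(0,r_1]\setminus\mathcal D$ whose complement in $[0,r_1]$ has arbitrarily small measure. For $r\in J$ we have $h\asymp1/e\to\infty$, and (3) holds with a fixed constant in both cases. Assertion A applies to all these lags. ∎

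## 5. Conclusions

1. Under (3), with a long lag and self-limitation of order $1/h$, system (1) has attracting regimes with $k$ booms per lag. The intervals between booms follow the map (5), up to an error $O(1/\log h)$ in $C^3$.

2. In the setting of Theorem 3C, the quasi-polynomial test does not ensure steady production. For all but a vanishing proportion of the lags that it accepts, there are many other attractors containing chaotic solutions. The initial history decides which regime is reached.

3. The chaos in Theorem 3B is sustained. The map $\mathcal T$ is close to a map of rank one, so it contracts two-dimensional areas, and all Lyapunov exponents but one are negative. By [16], the orbits distributed according to the SRB measure fill a set of positive volume in the attracting manifold.

4. The results are asymptotic and give no numerical bound on how long the lag must be. They say nothing about the first stability interval, or about comparable $e$ and $f$ when $c<32a$. The number 32 comes only from the rough derivative bounds in Step 4, and we do not claim that it is needed.
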